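# How Many Generator Calls Does a Data Importance Gradient Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. learn importance weights for a retrieval corpus from gradients of the multilinear extension of a top-$K$ utility. For general utilities they estimate these gradients by sampling, and every sample costs calls to the generator. We determine how many calls are needed when the utility is a black box with values in $[0,1]$ and each coordinate must be within $\epsilon$ with probability $1-\delta$. Our lower bounds cover adaptive algorithms. They assume $\epsilon\le 1/80$, $\delta\le1/8$, and at least $2\epsilon^{-2}\ln(2/\delta)$ validation tuples.

For all weights and rankings, a convex program of polynomial size gives the optimal number of calls, up to constant factors in that number and in $\epsilon$. For worst-case rankings the optimum is $\Theta(h\,\epsilon^{-2}\log(1/\delta))$, where $h$ is an explicit index of how many weights are close to 0 or 1. If all weights are at least $\lambda\le1/2$, the worst case is $\Theta((K+1/\lambda)\epsilon^{-2}\log(1/\delta))$. We also show that maximum sample reuse is optimal, up to a constant factor, for estimating all Banzhaf values of a general game with sufficiently many players in the maximum norm.

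## 1 Introduction

A retrieval-augmented model answers a query from the $K$ data points that its retriever ranks highest. Removing unreliable points can therefore improve the model without any training. Deciding which points to remove requires running the generator on many contexts, which is expensive.

**Data importance via the multilinear extension.** Lyu et al. [1] keep each of $M$ data points independently with probability $w_i$. They learn $w$ from gradients of the expected utility on $N$ validation tuples. For additive utilities, in the sense of Jia et al. [2], they compute the gradient exactly. Other exact methods also rely on a known voting rule [3].

**The cost of general utility functions.** A generator that reads all $K$ points together has no such structure. For this case, Algorithm 2 of [1] runs a Monte Carlo estimate for every tuple and every point above a boundary rank. If all weights are at least $\lambda$, it makes

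$$O\!\left(N\cdot\frac{K+\log(1/\epsilon)}{\lambda}\cdot\frac{\log(N/\delta)}{\epsilon^2}\right)$$

calls. Sampling the tuples removes the factor $N$. This leaves open whether the product $K/\lambda$ is necessary, and what happens when learning pushes weights to 0 or 1.

**Earlier estimators and lower bounds.** At $w\equiv1/2$ the gradient is the vector of Banzhaf values. Bachrach et al. [4] estimate each value from paired evaluations. The maximum sample reuse estimator of Wang and Jia [5] obtains all $M$ values from $O(\epsilon^{-2}\log(M/\delta))$ evaluations, and the same paper proves a lower bound of $\Omega(1/\epsilon)$. Li and Yu [6] extend sample reuse to other uniform weights. These are versions of the score-function estimator [7], whose variance is unbounded as a weight approaches 0 or 1. A single mean needs $\Omega(\epsilon^{-2}\log(1/\delta))$ samples [8]. We know of no earlier lower bound that depends on the weights or the rankings.

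**Techniques.** We mix the two known estimators in the manner of multiple importance sampling [9]. The lower bounds use change of measure as in bandit problems [10], and the duality between linear estimators and hardest perturbations [11]. The logarithmic cost of getting all coordinates right is familiar from noisy decision trees [12]. The main new step is Lemma B.1. It shows that any allocation of calls to top-$K$ contexts is dominated, up to constants, by a mixture of the two estimators.

Our contributions are as follows. The lower bounds assume a black-box utility, $\epsilon\le1/80$ and $\delta\le1/8$. Unless stated otherwise, they also need $N$ to be at least $\epsilon^{-2}$ times a logarithmic factor.

- We characterize the number of calls for every choice of weights and rankings, up to constant factors in the calls and the accuracy. A nonadaptive algorithm attains the bound (Section 2.1).
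- For worst-case rankings we give a closed form for every weight vector, with no loss in accuracy. We treat both coordinatewise and simultaneous guarantees (Section 2.2).
- Under the weight floor of [1], the optimal dependence is the sum $K+1/\lambda$. The lower bound holds even for one tuple once $K$ exceeds a logarithmic threshold. Under a similar condition on the number of players, we close the gap for Banzhaf values left in [5] (Section 3).

## 2 Bounds on the Number of Generator Calls

An *instance* consists of $K\ge1$, weights $w\in[0,1]^M$, and a ranking of the points $[M]$ for each tuple $x\in[N]$. The algorithm knows the instance. Let $\mathrm{top}_x(S)$ be the first $K$ points of $S$ in the ranking of $x$, or all of $S$ if it has fewer.

The utility is $U_x(S)=u_x(\mathrm{top}_x(S))$, where $u_x$ is an unknown function with values in $[0,1]$. A *call* returns $u_x(T)$ for a chosen tuple $x$ and a chosen set $T$ with $|T|\le K$. We count only calls, and take the maximum over all runs.

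Let $S$ contain each point $i$ independently with probability $w_i$. The gradient of the multilinear extension is

$$g_i=\frac1N\sum_x G_{x,i},\qquad G_{x,i}=\mathbb E\,\Delta_{x,i}(S),\qquad \Delta_{x,i}(S)=U_x(S\cup\{i\})-U_x(S\setminus\{i\}).$$

Throughout, $0<\epsilon\le1/80$, $0<\delta\le1/8$, and $v_i=\min\{w_i,1-w_i\}$. All hidden constants are absolute.

**Definition 2.1 (Approximation).** A randomized algorithm with output $\hat g$ is a *coordinatewise* $(\epsilon,\delta)$-approximation if $\Pr[|\hat g_i-g_i|>\epsilon]\le\delta$ for all utilities and every $i$. It is a *simultaneous* one if $\Pr[\|\hat g-g\|_\infty>\epsilon]\le\delta$ for all utilities.

**Definition 2.2 (Reach).** Let $R_{x,i}$ be the event that $S$ has fewer than $K$ points that $x$ ranks above $i$. The *reach* of $i$ is $p_{x,i}=\Pr[R_{x,i}]$.

Reaches can be computed without calls, by the Poisson-binomial recursion used in [1]. The event $R_{x,i}$ is independent of whether $i\in S$, and $\Delta_{x,i}$ vanishes outside it. Hence

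$$|G_{x,i}|\le p_{x,i},\qquad \sum_i w_i\,p_{x,i}=\mathbb E|\mathrm{top}_x(S)|\le K.\tag{1}$$

**Two kinds of samples.** A *paired sample* draws $S$ conditioned on $R_{x,i}$ and spends two calls on $\Delta_{x,i}(S)$. It serves one point. A *shared sample* spends one call on $U_x(S)$ and forms, for every $i$ with $v_i>0$,

$$Z_i=U_x(S)\,\mathbf 1[R_{x,i}]\left(\frac{\mathbf 1[i\in S]}{w_i}-\frac{\mathbf 1[i\notin S]}{1-w_i}\right).$$

Conditioning on $S\setminus\{i\}$ shows that, for fixed $x$,

$$\mathbb E Z_i=G_{x,i},\qquad |Z_i|\le 1/v_i,\qquad \mathbb E Z_i^2\le 2p_{x,i}/v_i.\tag{2}$$

So one shared sample is worth about $v_i$ paired samples to each point $i$ that it reaches.

### 2.1 The Optimal Number of Calls for Given Weights and Rankings

Say that $i$ has *level* $\ell(x,i)=j$ for $x$ if $2^{-j-1}<p_{x,i}\le2^{-j}$. Each level is a contiguous block of the ranking. Pairs with $p_{x,i}=0$ have level $\infty$ and are left out of the sums below. Put $a_{x,i}=p_{x,i}/N$.

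**Definition 2.3 (Allocation Program).** The program has a shared budget $\alpha_{x,j}\ge0$ for each nonempty level, a paired budget $\beta_{x,i}\ge0$, and variables $b_{x,i}\in[0,a_{x,i}]$. Write $e_{x,i}=\beta_{x,i}+v_i\,\alpha_{x,\ell(x,i)}$. Then $C(\epsilon)$ is the minimum of $\sum\alpha_{x,j}+\sum\beta_{x,i}$ subject to

$$\sum_x(a_{x,i}-b_{x,i})\le\epsilon\quad\text{and}\quad\sum_x\frac{b_{x,i}^2}{e_{x,i}}\le\epsilon^2\qquad\text{for every } i.$$

Here $0/0=0$, and $b^2/0=\infty$ for $b>0$.

The first constraint limits the bias and the second limits the variance. The program is convex and has $O(NM)$ variables.

**Theorem 2.1.** *Fix any instance.*

1. *There is a nonadaptive coordinatewise $(\epsilon,\delta)$-approximation with $O(\lceil C(\epsilon/2)\rceil\log(1/\delta))$ calls.*
2. *If $N\ge2\epsilon^{-2}\ln(2/\delta)$, every coordinatewise $(\epsilon,\delta)$-approximation needs at least $C(40\epsilon)\ln(1/\delta)/374$ calls. This holds for adaptive algorithms and for utilities with values in $\{0,1\}$.*

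*Proof.* See Appendix B. ∎

In this regime, adaptivity and specially chosen contexts gain at most constant factors, in calls and in accuracy, over a mixture of paired and shared samples.

### 2.2 A Closed Form for Worst-Case Rankings

We next fix the weights and let the rankings vary. A single extreme weight is cheap, because paired samples handle it. Many moderate weights are also cheap, because they share samples. The cost is high when many weights are extreme at once.

**Definition 2.4 (Weight Index).** The *weight index* $h$ is the largest integer $j\ge1$ such that

- at least $j$ weights are at most $1/j$, or
- $j\le K$ and at least $j$ weights are at least $1-1/j$.

The two cases differ because a point of weight near 1 usually occupies one of the $K$ slots, while a point of weight near 0 does not.

The simultaneous guarantee needs a refinement. For integers $t\ge2$, let $n_0(t)=|\{i:w_i\le1/t\}|$ and $n_1(t)=|\{i:w_i\ge1-1/t\}|$. Put

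$$m(t)=\max\big\{\min\{n_0(t),Kt\},\ \min\{n_1(t),K\}\big\},\qquad H=\max_{t:\,m(t)\ge1}\ \min\{t,m(t)\}\,\ln\frac{m(t)}{\delta}.$$

Appendix C shows that $h\ln(h/\delta)\le H\le h\ln(M/\delta)$.

**Theorem 2.2.** *Fix $K$ and $w\in[0,1]^M$. In the worst case over rankings, the optimal number of calls is*

1. *$\Theta(h\,\epsilon^{-2}\log(1/\delta))$ for coordinatewise approximation, if $N\ge2\epsilon^{-2}\ln(2/\delta)$;*
2. *$\Theta(H\epsilon^{-2})$ for simultaneous approximation, if $N\ge2\epsilon^{-2}\ln(2M/\delta)$.*

*The upper bounds are nonadaptive and hold for every $N$. The lower bounds hold for adaptive algorithms, utilities in $\{0,1\}$, and one ranking common to all tuples.*

*Proof.* See Appendix C. ∎

Some condition on $N$ is necessary. For $K=1$, the exact gradient can be computed from $N(M+1)$ calls.

### 2.3 Weights on a Data Source Level

Suppose that whole sources are kept or dropped, as in the grouped corpus of [1]. For each tuple, rank the sources by their best point. The top $K$ points then come from the first $K$ retained sources. This is an instance of our model with sources as points, so all our upper bounds apply.

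## 3 Consequences for Data Importance Learning

**Weights bounded from below.** The first corollary gives the exact worst-case order under the assumption made in [1].

**Corollary 3.1.** *Let $0<\lambda\le1/2$ and $N_0=2\epsilon^{-2}\ln(2(K+1/\lambda)/\delta)$. Suppose that $N\ge N_0$ or $K\ge2\lceil\log_2N_0\rceil$. In the worst case over corpora, rankings and weights in $[\lambda,1]$, the optimal numbers of calls for coordinatewise and simultaneous approximation are, respectively,*

$$\Theta\!\left(\frac{K+1/\lambda}{\epsilon^2}\log\frac1\delta\right)\qquad\text{and}\qquad\Theta\!\left(\frac{K+1/\lambda}{\epsilon^2}\log\frac{K}{\lambda\delta}\right).$$

*The upper bounds hold for all $N$ and $K$.*

*Proof.* See Appendix D. ∎

**The initial weights.** At $w\equiv1/2$, where the experiments of [1] start, we have $h\le2$. Taking $N=1$ and $K=M$ gives an arbitrary set function.

**Corollary 3.2.** *Let $M\ge2\lceil\log_2(2\epsilon^{-2}\ln(2M/\delta))\rceil$. Estimating all Banzhaf values of a black-box game $U:2^{[M]}\to[0,1]$, not necessarily monotone, within $\epsilon$ with probability $1-\delta$ takes $\Theta(\epsilon^{-2}\log(M/\delta))$ evaluations.*

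*Proof.* See Appendix D. The upper bound is due to [5]. ∎

**Pruned corpora.** If $z$ weights have reached 0, then $h\ge z$. Under the assumptions of Theorem 2.2, a gradient then costs $\Omega(z\,\epsilon^{-2}\log(1/\delta))$ calls for the worst ranking. Without a weight floor, no bound for general utilities can be independent of both $M$ and $N$, even for $K=1$.

## 4 Conclusion

For black-box top-$K$ utilities and large validation sets, mixing paired and shared samples is optimal on every instance for coordinatewise estimation, up to constant factors in calls and accuracy. For worst-case rankings the cost is governed by the weight index. This index is constant at the uniform starting point and is at least the number of pruned points. Our bounds concern one gradient. They leave open how many calls can be saved by reusing answers across epochs, and the optimal cost when both $N$ and $K$ are small.

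## A Random Utilities

Consider an algorithm with at most $n$ calls. We may assume that it never repeats a call. Given means $f_x(T)\in[1/4,3/4]$, draw all values $u_x(T)$ as independent Bernoulli variables with these means. We use the following notation.

- $P_f$ is the joint law of the algorithm's coins and the answers it receives.
- $\nu_f(x,T)$ is the probability that it calls $(x,T)$, so $\sum\nu_f(x,T)\le n$.
- $\bar g(f)$ is the gradient for the utilities $u_x=f_x$.
- $\mathrm{kl}(a,b)$ is the relative entropy between Bernoulli laws with means $a$ and $b$.

**Lemma A.1.**

1. *For every $i$, $\Pr[|g_i-\bar g_i(f)|>\epsilon]\le2e^{-N\epsilon^2/2}$.*
2. *$\mathrm{KL}(P_f\|P_{f'})\le\frac{16}3\sum_{x,T}\nu_f(x,T)\,(f_x(T)-f'_x(T))^2$.*
3. *If $\kappa\ge1$, $a\ge3/4$ and $b\le2\delta/\kappa$, then $\mathrm{kl}(a,b)\ge\frac16\ln(\kappa/\delta)$.*

*Proof.* (1) The variables $G_{x,i}$ are independent across $x$, lie in $[-1,1]$, and are linear in $u_x$. Apply Hoeffding's inequality.

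(2) Given the past, a new call returns a fresh Bernoulli variable. Apply the chain rule and $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

(3) Since $b\le1/4$, we have $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2\ge\frac14\ln(1/b)$. Since $\kappa/\delta\ge8$, we have $\ln(\kappa/(2\delta))\ge\frac23\ln(\kappa/\delta)$. ∎

## B Details of Theorem 2.1

### B.1 The Algorithm

Put $\epsilon'=\epsilon/2$ and take an optimal solution of value $C=C(\epsilon')$. If $C=0$, then all $b_{x,i}$ vanish. In that case $|g_i|\le\epsilon'$ by (1), and we output 0.

Otherwise let $c_{x,i}=C\,b_{x,i}/(p_{x,i}e_{x,i})$, with $c_{x,i}=0$ if $b_{x,i}=0$. A round performs one of the following actions and produces a vector $Y$, whose unmentioned coordinates are 0.

- With probability $\beta_{x,i}/C$, take a paired sample for $(x,i)$ and set $Y_i=c_{x,i}\,p_{x,i}\,\Delta_{x,i}(S)$.
- With probability $\alpha_{x,j}/C$, let $i_0$ be the first point of level $j$ and draw $S$ conditioned on $R_{x,i_0}$. Make one call. Set $Y_i=c_{x,i}\,v_i\,p_{x,i_0}Z_i$ for each $i$ of level $j$ with $v_i>0$.

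In the second action, $Z_i$ vanishes outside $R_{x,i}\subseteq R_{x,i_0}$, and $p_{x,i_0}\le2p_{x,i}$. By (2), $p_{x,i_0}Z_i$ has conditional mean $G_{x,i}$ and conditional second moment at most $4p_{x,i}^2/v_i$. Therefore

$$\mathbb EY_i=\sum_x\frac{b_{x,i}}{p_{x,i}}G_{x,i},\qquad \mathbb EY_i^2\le\frac4C\sum_xc_{x,i}^2\,p_{x,i}^2\,e_{x,i}=4C\sum_x\frac{b_{x,i}^2}{e_{x,i}}\le4C\epsilon'^2.$$

By (1), $|\mathbb EY_i-g_i|\le\sum_x(a_{x,i}-b_{x,i})\le\epsilon'$. By Chebyshev's inequality, the mean of $16\lceil C\rceil$ rounds is within $\epsilon'$ of $\mathbb EY_i$ with probability at least $3/4$. We output the coordinatewise median of $O(\log(1/\delta))$ such means. ∎

### B.2 Every Allocation of Calls Is Dominated by a Mixture

Fix a tuple and drop its index. For a family $F$ of sets of size at most $K$, let $\partial_iF$ be the derivative of $\Pr[\mathrm{top}(S)\in F]$ with respect to $w_i$.

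**Lemma B.1.** *Let $\nu$ be a nonnegative measure on sets of size at most $K$, with total mass $|\nu|$. For each $i$ with $p_i>0$, put*

$$q_i=\min\{\nu(F):|\partial_iF|\ge p_i/2\}.$$

*These minima exist. Moreover, there are $\alpha_j,\beta_i\ge0$ with $q_i\le\beta_i+v_i\alpha_{\ell(i)}$ for all such $i$, and $\sum_j\alpha_j+\sum_i\beta_i\le187|\nu|$.*

*Proof.* Identify points with their positions in the ranking. Let $\tau_k(S)$ be the position of the $k$th point of $S$, or $M+1$ if there is none, and let $\tau_0=0$. Then $p_i=\Pr[\tau_K(S)\ge i]$. We use this formula to give position $M+1$ a reach and a level too.

Call $i$ *light* if $w_i\le1/2$ and *heavy* otherwise. An *exception* of a set is a light point that is present or a heavy point that is absent. Thus $i$ is an exception of $S$ with probability $v_i$. Write $v(J)=\sum_{i\in J}v_i$.

*Step 1: disjoint families within a level.* Call a subset $J$ of a finite level $j$ *small* if $|J|=1$ or $v(J)\le1/8$. For a small $J$ and $i\in J$, let $F_{J,i}$ consist of the sets $T$ of size at most $K$ such that:

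- (a) $\tau_K(T)\ge i$, and $i$ is the first exception of $T$ in $J$;
- (b) $\tau_K(T\cup\{i\})$ has level at most $j+3$;
- (c) if $i$ is heavy and $\tau_{K-1}(T)<i$, then at most two heavy points lie strictly between $i$ and $\tau_K(T)$.

For fixed $J$ these families are disjoint, by (a). A set $S$ satisfies (a)–(c) if and only if $\mathrm{top}(S)$ does, because the two sets agree up to position $\tau_K(S)$. Condition (a) fails unless $i$ is an exception. Hence $|\partial_iF_{J,i}|$ is the probability that (a)–(c) hold after $i$ is forced to be an exception of $S$.

The event $R_i$ has probability $p_i$. Within it there are three ways to fail.

- An earlier point of $J$ is an exception. This is impossible if $|J|=1$. Otherwise, let $i_0$ be the first point of the level. Then $R_i\subseteq R_{i_0}$, and $R_{i_0}$ is independent of the exceptions in $J$. The probability is at most $p_{i_0}/8\le p_i/4$.
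- Condition (b) fails. Then $\tau_K(S)\ge\tau_K(S\cup\{i\})$ has level at least $j+4$. The probability is at most $2^{-j-4}\le p_i/8$.
- Condition (c) fails. Then the first three heavy points after $i$ are all absent. This event is independent of $R_i$, so the probability is at most $p_i/8$.

Thus $|\partial_iF_{J,i}|\ge p_i/2$. Taking $J=\{i\}$ shows that $q_i$ exists.

*Step 2: bounded overlap between levels.* Let $\mathcal T_j$ be the union of all families $F_{J,i}$ of level $j$. Suppose $T\in F_{J,i}$. The position $\tau=\tau_K(T\cup\{i\})$ is at least $i$, so by (b) its level lies in $[j,j+3]$. There are three cases.

- If $i$ is light, then $\tau=\tau_K(T)$. Given $T$, this leaves at most four values of $j$.
- If $i$ is heavy and $\tau_{K-1}(T)>i$, then $\tau=\tau_{K-1}(T)$. This leaves at most four values.
- Otherwise, by (c), $i$ is one of the last three heavy points before $\tau_K(T)$. This leaves at most three values.

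So each $T$ lies in at most 11 of the families $\mathcal T_j$. With $\nu_j=\nu(\mathcal T_j)$, we get $\sum_j\nu_j\le11|\nu|$. By Step 1, every small subset $J$ of level $j$ satisfies

$$\sum_{i\in J}q_i\le\nu_j.\tag{3}$$

*Step 3: the budgets.* Put $\alpha_j=16\nu_j$. Let $J^*$ be the set of points of level $j$ with $q_i>v_i\alpha_j$.

Suppose $v(J^*)>1/8$. Then $J^*$ has a small subset $J$ with $v(J)\ge1/16$: take one point with $v_i\ge1/16$ if there is one, and otherwise add points until the sum reaches $1/16$. This gives $\sum_{i\in J}q_i>v(J)\alpha_j\ge\nu_j$, contradicting (3).

So $J^*$ is small. Put $\beta_i=q_i$ on $J^*$ and $\beta_i=0$ on the rest of the level. By (3), the budgets of level $j$ total at most $17\nu_j$. Summing over $j$ gives $187|\nu|$. ∎

### B.3 The Lower Bound

Take a coordinatewise $(\epsilon,\delta)$-approximation with $n$ calls, and run it on random utilities with means $f\equiv1/2$. Apply Lemma B.1 to $\nu_f(x,\cdot)$ for each $x$. This gives budgets of total at most $187n$, and families $F_{x,i}$ with

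$$\nu_f(x,F_{x,i})\le e_{x,i},\qquad|\partial_iF_{x,i}|\ge p_{x,i}/2.$$

Fix $i$, drop it from the subscripts, and put $L=\frac12\ln(1/\delta)$. We claim that for all numbers $\theta_x\in[0,1]$,

$$\sum_x\theta_xa_x=40\epsilon\quad\Longrightarrow\quad\sum_x\theta_x^2e_x\ge L.\tag{4}$$

To see this, let $f'_x=\frac12\pm\frac{\theta_x}4\mathbf 1_{F_x}$, with the sign of $\partial_iF_x$. Tuples with zero reach keep mean $1/2$. Then $\bar g_i(f)=0$ and $\bar g_i(f')\ge\frac18\sum_x\theta_xa_x=5\epsilon$.

By Lemma A.1(1) and the assumption on $N$, the event $\{\hat g_i\le2.5\epsilon\}$ has probability at least $1-2\delta$ under $P_f$ and at most $2\delta$ under $P_{f'}$. Data processing and Lemma A.1(2),(3) give

$$\tfrac16\ln(1/\delta)\le\mathrm{KL}(P_f\|P_{f'})\le\tfrac13\sum_x\theta_x^2e_x,$$

which proves (4).

We now choose the $b_x$. If $\sum_xa_x\le40\epsilon$, take $b_x=0$. Otherwise, for $\eta>0$ let $\theta_x=\min\{1,\eta a_x/e_x\}$, with $\theta_x=1$ when $e_x=0$. By (4), the sum of $a_x$ over tuples with $e_x=0$ is less than $40\epsilon$. By continuity, some $\eta>0$ therefore gives $\sum_x\theta_xa_x=40\epsilon$. Since $\theta_xe_x\le\eta a_x$, (4) yields $L\le40\epsilon\eta$.

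Put $b_x=a_x$ if $\theta_x<1$, and $b_x=0$ otherwise. Then

$$\sum_x(a_x-b_x)\le40\epsilon,\qquad\sum_x\frac{b_x^2}{e_x}=\frac1\eta\sum_{x:\,\theta_x<1}\theta_xa_x\le\frac{(40\epsilon)^2}{L}.$$

This holds for every $i$. Dividing all budgets by $L$ gives a feasible solution at accuracy $40\epsilon$. Hence $C(40\epsilon)\le187n/L$. ∎

## C Details of Theorem 2.2

For $t\ge2$, the inequality $m(t)\ge t$ is exactly the condition of Definition 2.4 with $j=t$. That condition passes to smaller integers. Its failure at $h+1$ means that $n_0(h+1)\le h$ and $\min\{n_1(h+1),K\}\le h$. Since $n_0$ and $n_1$ are nonincreasing,

$$m(t)\ge t\ \text{ for }2\le t\le h,\qquad m(t)\le h\ \text{ for }t>h.\tag{5}$$

Also $m(2)\ge1$. So $t=\max\{h,2\}$ satisfies $\min\{t,m(t)\}\ge h$, and $h\ln(h/\delta)\le H\le h\ln(M/\delta)$ follows.

### C.1 The Algorithm

Let $p_i=\frac1N\sum_xp_{x,i}$. If $p_i\le\epsilon$, output $\hat g_i=0$, which is correct by (1). Split the remaining points into a set $A$, where $v_i\le1/(h+1)$, and a set $B$ containing the rest. The algorithm has parameters $L\ge1$ and $n$.

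**Paired samples for $A$.** For $i\in A$, draw $\lceil2p_iL/\epsilon^2\rceil$ pairs $(x,S)$ from the law of a uniform tuple and an independent $S$, conditioned on $R_{x,i}$. Average the values $p_i\Delta_{x,i}(S)$. They have mean $g_i$ and lie in $[-p_i,p_i]$. By Hoeffding's inequality, the failure probability is at most $2e^{-L/p_i}$.

At most $h$ points of $A$ have weight at most $1/(h+1)$. The others have weight at least $1/2$, so by (1) their reaches sum to at most $\min\{n_1(h+1),2K\}\le2h$. Hence $\sum_{i\in A}p_i\le3h$. Since $p_i>\epsilon$, rounding up costs a factor of at most $3/2$. This stage makes at most $18hL/\epsilon^2$ calls.

**Shared samples for $B$.** Draw $n$ unconditioned pairs $(x,S)$ and average $Z_i$. By (2), the variance is at most $2p_i/v_i$, and $|Z_i-g_i|\le3/(2v_i)$. Bernstein's inequality bounds the failure probability by

$$2\exp\!\left(-\frac{n\epsilon^2v_i}{4p_i+\epsilon}\right)\le2\exp\!\left(-\frac{n\epsilon^2v_i}{5p_i}\right).\tag{6}$$

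**Coordinatewise guarantee.** Take $L=\ln(2/\delta)$ and $n=\lceil10hL/\epsilon^2\rceil$. Since $v_i\ge1/(2h)$ on $B$, every coordinate fails with probability at most $\delta$.

**Simultaneous guarantee.** Take $L=\ln(12h/\delta)$ and $n=\lceil40H/\epsilon^2\rceil$, for $O(H/\epsilon^2)$ calls in total. We use the inequality $e^{-y/p}\le pe^{-y}$, valid for $y\ge1$ and $0<p\le1$. The failure probabilities on $A$ then sum to at most $6he^{-L}=\delta/2$.

Split $B$ into the classes $B_t=\{i\in B:1/(2t)<v_i\le1/t\}$ for $t=2,4,8,\dots$. A nonempty class has $t\le h$. By (1),

$$\sum_{i\in B_t}p_i\le\min\{n_0(t),2Kt\}+\min\{n_1(t),2K\}\le4m(t).$$

By (5), $H\ge t\ln(m(t)/\delta)$, and we also have $H\ge h$. So (6) bounds the total failure probability on $B_t$ by

$$8m(t)\,e^{-4H/t}\le8\delta\,e^{-3h/t}.$$

Summing over the powers of two $t\le h$ gives at most $8\delta\sum_{j\ge1}e^{-3j}<\delta/2$. ∎

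### C.2 The Hard Utilities

Fix $t\ge2$ with $m=m(t)\ge1$. We are in the *light case* if $m=\min\{n_0(t),Kt\}$, and in the *heavy case* otherwise. Put

$$k_0=\lceil m/4\rceil,\qquad\gamma=10\epsilon\le\tfrac18,\qquad s=\lceil t/(256\gamma^2)\rceil\ge t/4.$$

All tuples share one ranking. It starts with $k_0$ points of weight at most $1/t$ in the light case, or at least $1-1/t$ in the heavy case.

For $1\le k\le k_0$, let $J$ be the first $k$ points. For $i\in J$, let $y_i$ indicate $i\in S$ in the light case and $i\notin S$ in the heavy case. Then $\mathbb Ey_i=v_i\le1/t$. Set $\sigma=1$ in the light case and $\sigma=-1$ in the heavy case.

Let $r=\max\{1,\lceil4(k-1)/t\rceil\}$. Let $E(S)$ consist of the first $r$ points of $J$ with $y_i=1$, or all of them if there are fewer. Then $E(S)=E(\mathrm{top}(S))$. In the light case this holds because $k-1<Kt/4$ gives $r\le K$. In the heavy case it holds because $k\le K$.

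For $I\subseteq J$ with $|I|\le s$, give every tuple the means

$$f_I(T)=\frac12+\mathrm{clip}\Big(\gamma\Big(|I\cap E(T)|-\sum_{j\in I}v_j\Big)\Big),$$

where $\mathrm{clip}$ is the projection onto $[-1/4,1/4]$.

**Lemma C.1.** *We have $\sigma\bar g_i(f_I)\ge5\epsilon$ for $i\in I$, and $\sigma\bar g_i(f_I)\le0$ for $i\in J\setminus I$.*

*Proof.* The quantity $\sigma\bar g_i(f_I)$ is the expected change of $f_I$ when $y_i$ is switched from 0 to 1. The switch either leaves $E$ unchanged, or adds $i$ and removes at most one other point. So the change is never positive for $i\notin I$, and never negative for $i\in I$.

Let $i\in I$ and $X=\sum_{j\in I\setminus\{i\}}(y_j-v_j)$. The inequalities of Markov and Chebyshev give

$$\Pr\Big[\sum_{j\in J\setminus\{i\}}y_j\ge r\Big]\le\frac{k-1}{tr}\le\frac14,\qquad\Pr\Big[|X|>\frac1{8\gamma}\Big]\le\frac{64\gamma^2(s-1)}t\le\frac14.$$

Outside these two events, $E$ contains every $j\in J$ with $y_j=1$, for both values of $y_i$. The argument of $\mathrm{clip}$ is then $\gamma(X+y_i-v_i)\in[-1/4,1/4]$, and the change equals $\gamma$. The expected change is therefore at least $\gamma/2=5\epsilon$. ∎

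### C.3 The Lower Bounds

Given an approximation algorithm with $n$ calls, define $\hat I=\{i\in J:\sigma\hat g_i>2.5\epsilon\}$, and write $P_I=P_{f_I}$. Lemmas A.1(1) and C.1, with the assumptions on $N$, give the following under $P_I$.

- In the coordinatewise case, for each $i$, the sets $\hat I$ and $I$ agree on $i$ with probability at least $1-2\delta$.
- In the simultaneous case, $\hat I=I$ with probability at least $1-2\delta$.

**Distinguishing neighbors.** Let $k\le\min\{k_0,s\}$, so that every $I\subseteq J$ is allowed. Since $\mathrm{clip}$ is 1-Lipschitz, every $T$ satisfies

$$\sum_{i\in J}\big(f_I(T)-f_{I\triangle\{i\}}(T)\big)^2\le\gamma^2\sum_{i\in J}\big(\mathbf 1[i\in E(T)]-v_i\big)^2\le\gamma^2\Big(r+\frac k{t^2}\Big)\le\frac{6\gamma^2k}{\min\{k,t\}}.$$

The last step uses $r\le1+4k/t$. Choose $I\subseteq J$ and $i\in J$ uniformly. By Lemma A.1(2),

$$\mathbb E_{I,i}\,\mathrm{KL}(P_I\|P_{I\triangle\{i\}})\le\frac{32\gamma^2n}{\min\{k,t\}}.\tag{7}$$

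In the coordinatewise case, let $\mathcal E_{I,i}$ be the event that $\hat I$ agrees with $I$ on $i$, and put $\kappa=1$. In the simultaneous case, let $\mathcal E_{I,i}=\{\hat I=I\}$, and put $\kappa=k$. In both cases,

$$\mathbb E_{I,i}\,P_I(\mathcal E_{I,i})\ge\tfrac34,\qquad\mathbb E_{I,i}\,P_{I\triangle\{i\}}(\mathcal E_{I,i})\le2\delta/\kappa.$$

For the second inequality in the simultaneous case, substitute $I'=I\triangle\{i\}$. For fixed $I'$, the $k$ events $\{\hat I=I'\triangle\{i\}\}$ are disjoint, and each is an error under $P_{I'}$.

By data processing, joint convexity of $\mathrm{kl}$, and Lemma A.1(3), the left side of (7) is at least $\frac16\ln(\kappa/\delta)$. Hence

$$n\ge\frac{\min\{k,t\}\,\ln(\kappa/\delta)}{192\gamma^2}.\tag{8}$$

For part 1, take $t=\max\{h,2\}$ and $k=\min\{k_0,s\}$. Then $\min\{k,t\}\ge\frac14\min\{m,t\}\ge h/4$, and (8) is the claimed bound.

**Counting supports.** For part 2, take the $t$ that attains $H$. Since $m/\delta\ge8$, we have $\ln(k_0/\delta)\ge\frac13\ln(m/\delta)$. If $k_0\le s$, then (8) with $k=k_0$ gives $n=\Omega(H/\epsilon^2)$.

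Suppose $k_0>s$. Then (8) with $k=s$ gives

$$n\ge\frac{t\ln(s/\delta)}{768\gamma^2}.\tag{9}$$

Now use the construction with $k=k_0$ and a uniformly random $I$ of size $s$. The answers are bits, so for fixed coins the algorithm has at most $2^n$ possible outputs. It recovers $I$ with probability at least $3/4$, so $2^n\ge\frac34\binom{k_0}{s}$. Since $n\ge1$ by (9),

$$2n\ge n+1\ge s\ln\frac{k_0}s\ge\frac{t\ln(k_0/s)}{256\gamma^2}.\tag{10}$$

Adding (9) to half of (10) gives $2n\ge t\ln(k_0/\delta)/(768\gamma^2)$. Thus $n=\Omega(H/\epsilon^2)$. ∎

## D Details of Corollaries 3.1 and 3.2

**Merging tuples.** Take an instance with context size $K'$ and $2^d$ tuples that share a ranking. Add a set $D$ of $d$ new points of weight $1/2$, ranked first. Index the old tuples by the subsets of $D$, and define one utility

$$U(S)=U_{S\cap D}(S\setminus D).$$

It depends only on the first $K'+d$ points of $S$, and one old call answers one new call. Since $S\cap D$ is uniform, the gradient on the old points is unchanged. The lower bounds of Theorem 2.2 therefore transfer to a single tuple with context size $K'+d$. Repeating this tuple transfers them to every $N$.

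**Proof of Corollary 3.1.** Suppose all weights are at least $\lambda$. Then $n_0(t)=0$ for $t>1/\lambda$. Hence $h\le\max\{K,1/\lambda\}$, and $m(t)\le K/\lambda$ for every $t$. By (5), $H\le h\ln(K/(\lambda\delta))$. Theorem 2.2 gives the upper bounds.

For the lower bounds, put $d=0$ if $N\ge N_0$, and $d=\lceil\log_2N_0\rceil$ otherwise. Let $K'=K-d\ge K/2$. Take $K'$ points of weight 1 and $\lfloor1/\lambda\rfloor$ points of weight $\lambda$, with context size $K'$. Then $h\ge\max\{K/2,1/(2\lambda)\}$, so

$$H\ge h\ln(h/\delta)\ge\frac h2\ln\frac K{\lambda\delta}.$$

The corpus has at most $K+1/\lambda$ points, so $N_0$ tuples suffice for Theorem 2.2. If $d=0$, apply the theorem directly. Otherwise apply it with $2^d\ge N_0$ tuples and merge them. The new weights are $1/2\ge\lambda$. ∎

**Proof of Corollary 3.2.** For $w\equiv1/2$ and $K=M$, we have $m(2)=M$ and $m(t)=0$ for $t\ge3$. Hence $H=\Theta(\log(M/\delta))$, which gives the upper bound.

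For the lower bound, let $d=\lceil\log_2(2\epsilon^{-2}\ln(2M/\delta))\rceil\le M/2$. Apply Theorem 2.2 to $M-d$ points of weight $1/2$, with context size $M-d$ and $2^d$ tuples. Merging the tuples gives a single game on $M$ players, for which $\Omega(\epsilon^{-2}\log(M/\delta))$ evaluations are needed. ∎
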